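# SOLO: Distributed Convex Optimization in Which Each Node's Uploads Follow Its Own Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-triggered protocols let each node decide when its gradient is worth sending. The hope is that a node with an easy loss can stay mostly silent, however hard the other losses are. We prove that this is achievable for convex losses with exact subgradients. Consider the average of $M$ convex $G$-Lipschitz losses on a convex set of diameter $D$, with quadratic growth $\mu\ge0$, and let $\lambda=\max\{\mu,2\epsilon/D^2\}$. The *index* of a loss is the least $k\ge1$ such that the loss is $k^2M\lambda$-smooth orthogonally to some $k$-dimensional subspace. Along that subspace it may be nonsmooth. We give a deterministic protocol that finds an $\epsilon$-minimizer and in which every node $m$, knowing its own index $k_m$ but not the subspace, uploads $O(k_m\log^3(2k_mMGD/\epsilon))$ subgradients. The bound involves neither the dimension nor the curvature of any other node. Broadcasts, computation, and polynomially many silent iterations are not charged. Among zero-respecting protocols in high dimension, the bound is optimal up to logarithms for all nodes simultaneously, except possibly for the one with the largest index.

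## 1 Introduction

A server and $M$ nodes wish to solve

$$\min_{\boldsymbol w\in\mathcal W}\Big[F(\boldsymbol w):=\frac1M\sum_{m\in[M]}f_m(\boldsymbol w)\Big],\tag{1}$$

where only node $m$ has access to $f_m\colon\mathbb R^d\to\mathbb R$. Broadcasting from the server is cheap, whereas each upload carries a fixed overhead. We therefore count uploads.

Ghadikolaei, Stich and Jaggi (2021) proposed LENA for this setting. A node transmits only when a local test fires, and the server applies a default *drift* on behalf of silent nodes. They prove convergence and estimate the time between a node's uploads from its local geometry, but leave that estimate as a conjecture. They also observe that a common threshold lets the roughest loss dictate how often all the others transmit. Behind both remarks lies one question:

*Can the number of uploads of each node be governed by its own loss alone, and which property of the loss governs it?*

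The difficulty is that all nodes share one iterate. A hard loss forces the server to make many large moves, and each move can invalidate what the easy nodes last reported.

We answer the question for convex losses. Let $\lambda$ be the growth constant of $F$, or $2\epsilon/D^2$ if that is larger. The governing quantity is a single integer. If $\nabla^2f_m$ is bounded by a fixed matrix with eigenvalues $\beta_1\ge\beta_2\ge\cdots$, this integer is at most

$$\min\{k\ge1:\ \beta_{k+1}\le k^2M\lambda\}.\tag{2}$$

The first $k$ eigenvalues play no role, and the loss need not even be differentiable in those directions.

Our main contributions are as follows:

- We present SOLO, a deterministic self-triggered protocol for convex losses with exact subgradients. If each node knows its own index, then each node uploads at most its index times a polylogarithmic factor. The bounds hold simultaneously, for any mixture of smooth, low-rank and nonsmooth losses.
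- We show that spectral decay reduces uploads for general convex losses, with no continuity assumption on the Hessian. For ridge-regularized logistic regression with bounded features, each node uploads $\tilde O(1+(M\mu)^{-1/3})$ times. Accelerated variance reduction guarantees $\tilde O(1+(M\mu)^{-1/2})$.
- For every profile of indices, we construct one high-dimensional quadratic instance on which every zero-respecting protocol needs a proportional number of uploads from every node, except possibly the node with the largest index.

These are results about uploads. SOLO uses polynomially many silent iterations and exact integration at the server. We do not analyze LENA itself, gradient noise, or nonconvex losses.

Section 2 discusses earlier work and Section 3 describes the protocol. Section 4 states the guarantee, Section 5 gives examples and the lower bound, and Section 6 concludes. All proofs are in the appendix.

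**Notation:** Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, and $[M]=\{1,\dots,M\}$. A *tangent* of a convex function at a point is an affine minorant that is exact there. KL denotes relative entropy, and $\tilde O$ hides logarithmic factors.

## 2 Related Work

### 2.1 Letting Nodes Skip Uploads

LAG (Chen et al., 2018) bounds the fraction of iterations in which a node uploads in terms of its relative smoothness. The number of iterations, however, is set by the global condition number. LENA adds error feedback and an arbitrary drift, and 3PC (Richtárik et al., 2022) sharpens the convergence rates of lazy aggregation. None of these analyses bounds a node's uploads independently of the curvature of the others.

### 2.2 Separating the Costs of Different Terms

A first-order method yields a *polling* protocol, in which the server requests one upload per oracle call.

**Smooth terms:** For $L$-smooth losses, accelerated randomized methods use $\tilde O(M+\sqrt{ML/\mu})$ calls in expectation (Lan and Zhou, 2018; Allen-Zhu, 2017). For regularized problems, non-uniform sampling in the dual gives $\tilde O(1+\sqrt{L_m/(M\mu)})$ calls to term $m$ (Allen-Zhu et al., 2016; Nesterov and Stich, 2017). These guarantees need every remote loss to be smooth. Deterministic polling needs $\Omega(M\sqrt{L/\mu})$ calls in high dimension (Woodworth and Srebro, 2016). Sliding methods separate the costs of a few terms of specified types (Lan, 2016; Ivanova et al., 2022).

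**Low-dimensional terms:** If each $f_m$ depends on $d_m$ known coordinates, $\tilde O(\sum_md_m)$ calls suffice (Dong et al., 2022). Ghadiri et al. (2024) extend this to weighted sums of the call counts. These results, the closest to ours on the nonsmooth side, do not exploit smoothness.

**Spectral bounds:** Conjugate gradients pays one step per outlying eigenvalue of a single quadratic (Axelsson and Lindskog, 1986). Liu et al. (2023) obtain spectral bounds for functions with Lipschitz Hessians. For a function that is smooth in one block of variables and low-dimensional in another, nested methods pay the product of the two costs (Gladin et al., 2021). Our upload bound pays their sum, at every node separately. We do not claim new bounds on oracle calls, because silent nodes still evaluate their losses.

**Borrowed tools:** We use dual averaging (Nesterov, 2009), contraction toward a running average (Cutkosky, 2019; Doikov and Nesterov, 2020), and center-of-gravity cuts (Grünbaum, 1960; Levin, 1965). Our smoothing is related to the entropic barrier (Bubeck and Eldan, 2015), which Dong et al. (2022) also use term by term. To our knowledge, the centered Gaussian form (4) and the threshold rule that separates the nodes are new in this setting.

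## 3 Algorithm — SOLO

Each node declares a power of two $k_m$ that bounds its index (Definition 1 below). With the constants of Section 4, put

$$\lambda=\max\{\mu,2\epsilon/D^2\},\quad \Lambda=M\lambda,\quad Q=MGD/\epsilon,\quad b_m=210\,k_m\ln(3k_mQ).$$

The step size $\alpha$ is the largest power of $1/2$ that is at most both $2\lambda\epsilon/(7G^2)$ and $\epsilon/(4GD\max_mb_m)$.

The protocol runs in phases, each of which halves a bound $\Delta$ on the optimality gap. In a phase, a clock $t$ advances from 1 to 8 in steps of $\alpha$. The server maintains a broadcast point $\boldsymbol x$ and a weighted sum $\boldsymbol s$ of past points, with total weight $t$.

**Windows.** Node $m$ divides the phase into $7k_m$ windows of length $\tau=1/k_m$. During a window that opens at $(\boldsymbol s_0,t_0)$, it reports on the contracted loss

$$\phi_m(\boldsymbol x)=\frac1\tau\Big[(t_0+\tau)f_m\Big(\frac{\boldsymbol s_0+\tau\boldsymbol x}{t_0+\tau}\Big)-t_0f_m\Big(\frac{\boldsymbol s_0}{t_0}\Big)\Big].\tag{3}$$

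Contraction divides the curvature by at least $k_m$. A tangent of $\phi_m$ consists of one scalar and one ordinary subgradient of $f_m$, taken at a point known to the server.

**Drift and ledger.** The drift $q_m$ is the maximum of the tangents uploaded in the current window, and $a_m$ is the window's age. The *ledger* $H_m$ is the sum, over the windows so far, of age times drift. An upload thus also corrects the elapsed part of its window.

**Smoothing.** Each node has a threshold $\gamma_m>0$, and the server smooths its ledger at that scale:

$$\tilde H_m(\boldsymbol x)=\min_{\boldsymbol\zeta:\ \mathbb E\boldsymbol\zeta=\boldsymbol 0}\Big\{\mathbb E\,H_m\big(\boldsymbol x+\sqrt{\gamma_m/\Lambda}\,\boldsymbol\zeta\big)+\gamma_m\,\mathrm{KL}\big(\boldsymbol\zeta\,\|\,\mathcal N(\boldsymbol0,\boldsymbol I)\big)\Big\}.\tag{4}$$

The minimum is over laws of random vectors. Lemma 2 shows that it is attained and that $\tilde H_m$ is convex. The server broadcasts

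$$\boldsymbol x=\arg\min_{\boldsymbol z\in\mathcal W}\Big\{\sum_{m\in[M]}\tilde H_m(\boldsymbol z)+\frac\Lambda2\|\boldsymbol z-\boldsymbol w^0\|^2\Big\},\qquad p_m=\mathbb E_{\rho_m}q_m.\tag{5}$$

Here $\rho_m$ is the law of $\boldsymbol x+\sqrt{\gamma_m/\Lambda}\,\boldsymbol\zeta$ for the minimizer in (4). The number $p_m$ is the server's prediction of $\phi_m(\boldsymbol x)$. The quantities (5) are updated after every change of state.

**Algorithm 1** SOLO: Self-triggered uplOads with LOcal cost

```
 1: Inputs: w⁰ ∈ W, accuracy ε, constants G, D, μ, declared values k_m.
 2: for Δ = GD, GD/2, GD/4, ... as long as Δ > ε do            ▷ phase
 3:   t = 1, s = w⁰; for all m: H_m = 0, γ_m = Δ/(2b_m)
 4:   while t < 8 do                                           ▷ iteration
 5:     for every m such that t·k_m is an integer do           ▷ new window
 6:       Form φ_m by (3) from the current (s, t); set a_m = 0
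 7:       Node m uploads a tangent ℓ of φ_m at x; set q_m = ℓ
 8:     while a_m·(φ_m(x) − p_m) > γ_m for some m do           ▷ trigger
 9:       One such node m uploads a tangent ℓ of φ_m at x
10:       H_m ← H_m + a_m·max{ℓ − q_m, 0};  q_m ← max{q_m, ℓ}
11:       γ_m ← (1 + 1/(8b_m))·γ_m
12:     With the current x, simultaneously:                    ▷ all silent
          H_m ← H_m + α·q_m and a_m ← a_m + α for all m;
          s ← s + α·x;  t ← t + α
13:   w⁰ ← s/8
14: Return: w⁰
```

Line 8 can be implemented by round-robin access: the nodes take turns until a full cycle is silent. Each test costs a node one function value.

**Why the nodes decouple.** Every triggered upload raises the optimal value in (5) by at least $\gamma_m/4$, whatever the other ledgers are. This holds because $\tilde H_m$ is convex for every $m$, so the uploading node can use the entire proximal term rather than a $1/M$ share of it. Smoothing and silence together cost node $m$ at most $b_m\gamma_m$. Line 11 raises the threshold slowly enough that the node's own uploads pay for this growing cost. The threshold can then grow by a factor of at most $8M$, which limits the uploads of each node separately.

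## 4 Main Assumptions and Results

**Assumption 1** (Convexity). *The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. Every $f_m$ is convex on $\mathbb R^d$, and its subgradients at points of $\mathcal W$ have norm at most $G$.*

**Assumption 2** (Quadratic growth). *For some $\mu\ge0$, every $\boldsymbol w\in\mathcal W$ satisfies $F(\boldsymbol w)-F^\star\ge\frac\mu2\|\boldsymbol w-\boldsymbol w^\star\|^2$. Here $F^\star$ is the optimal value of (1) and $\boldsymbol w^\star$ is the minimizer nearest to $\boldsymbol w$.*

Assumption 2 is vacuous for $\mu=0$, and it holds when $F$ is $\mu$-strongly convex.

**Definition 1** (Index). *A convex function $f$ is $(r,L)$-smooth if there is a subspace $\mathcal S$ of dimension at most $r$ such that*

$$f(\boldsymbol w+\boldsymbol v)\le f(\boldsymbol w)+\langle\boldsymbol g,\boldsymbol v\rangle+\frac L2\|\boldsymbol v\|^2\quad\text{for all }\boldsymbol w\in\mathcal W,\ \boldsymbol g\in\partial f(\boldsymbol w),\ \boldsymbol v\perp\mathcal S.$$

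*The index of $f$ is the least integer $k\ge1$ for which $f$ is $(k,k^2\Lambda)$-smooth.*

The index is always at most $d$. Any larger integer also satisfies the definition, so rounding up to a power of two costs a factor of at most two.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $0<\epsilon<GD$. Let each $k_m$ be a power of two that is at least the index of $f_m$. Then Algorithm 1 returns $\boldsymbol w\in\mathcal W$ with $F(\boldsymbol w)-F^\star\le\epsilon$, and every node $m$ uploads at most*

$$10\,b_m\ln(8M)\,\big\lceil\log_2(GD/\epsilon)\big\rceil=O\big(k_m\log^3(2k_mQ)\big)\tag{6}$$

*times. The number of iterations is $\tilde O\big(G^2/(\lambda\epsilon)+\max_mk_m\,GD/\epsilon\big)$. In particular, suppose that $f_m$ is $(r_m,L_m)$-smooth and that node $m$ declares the smallest admissible $k_m$.*

*C1: If $\mu>0$, node $m$ uploads $\tilde O\big(1+r_m+\sqrt{L_m/(M\mu)}\big)$ times.*

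*C2: If $\mu=0$, node $m$ uploads $\tilde O\big(1+r_m+\sqrt{L_mD^2/(M\epsilon)}\big)$ times.*

The other losses enter (6) only through the common constants $M,G,D,\mu$. No party needs to know the subspaces $\mathcal S$, and no similarity between the nodes is assumed.

**Silence in place of randomness.** If all losses are $L$-smooth and $\mu>0$, SOLO uses $\tilde O(M+\sqrt{ML/\mu})$ uploads in total. Deterministic polling with the same kind of messages needs $\Omega(M\sqrt{L/\mu})$. Self-triggering thus achieves deterministically the saving for which polling requires randomization.

## 5 Examples and Optimality

### 5.1 Upload Counts for Common Losses

The following bounds follow directly from Definition 1. In the last two rows, $\boldsymbol B$ is a fixed matrix and $\mathcal S$ is spanned by its leading eigenvectors. Different nodes may belong to different rows.

| Convex loss $f_m$ | Index is at most (rounded up, and at least 1) |
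|---|---|
| $L$-smooth | $\sqrt{L/\Lambda}$ |
| arbitrary convex function of $r$ linear forms | $r$ |
| sum of the two above | $\max\{r,\sqrt{L/\Lambda}\}$ |
| $\nabla^2f_m\preceq\boldsymbol B$ with $\operatorname{tr}\boldsymbol B\le L$ | $(L/\Lambda)^{1/3}$ |
| $\nabla^2f_m\preceq\boldsymbol B$ with eigenvalues $\beta_j\le Lj^{-\nu}$ | $(L/\Lambda)^{1/(\nu+2)}$ |

**Logistic regression.** Take the average logistic loss over features of norm at most one, plus $\frac\mu2\|\boldsymbol w\|^2$. The Hessian is bounded by $\mu\boldsymbol I$ plus a fixed matrix of trace at most $1/4$. The index is therefore $O(1+(M\mu)^{-1/3})$, regardless of the sample size and the dimension.

**Lipschitz losses.** Let $\mu=0$, and let $f_m$ be $G$-Lipschitz on $\mathbb R^d$. Node $m$ may substitute its Moreau envelope of curvature $G^2/\epsilon$, which changes the loss by at most $\epsilon/2$. The final error is then at most $3\epsilon/2$, and the node uploads $\tilde O(1+GD/(\epsilon\sqrt M))$ gradients of the envelope.

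### 5.2 A Lower Bound for All Nodes at Once

We use a model in the spirit of Arjevani and Shamir (2015). A coordinate is *public* if it is nonzero in some uploaded vector. A set of coordinates is *closed for node $m$* if $\nabla f_m$ maps vectors supported on it to vectors supported on it. A protocol is *zero-respecting* if two conditions hold:

- Every upload of node $m$ is supported on the smallest set that contains the public coordinates and is closed for $m$.
- The output is supported on the public coordinates.

Triggers, randomness and the number of local steps are unrestricted, and one upload may contain many vectors.

SOLO is zero-respecting when it starts at the origin and $\mathcal W$ is a ball centered there. Indeed, (5) has a unique minimizer and is invariant under sign changes of non-public coordinates.

**Proposition 2.** *Let $M\ge2$, $\mu>0$, and $\epsilon=\mu/500$. Let $k_1\ge\dots\ge k_M\ge1$ be integers and $d\ge\sum_{m\ge2}k_m$. There are quadratic losses satisfying Assumptions 1 and 2 on a ball centered at the origin, with $\lambda=\mu$ and $GD/\epsilon=O(k_1^2M^2)$, for which the following hold.*

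1. *The eigenvalues of $\nabla^2f_m$ lie in $[\mu,k_m^2M\mu]$, and at most $k_m$ of them exceed $\mu$. In particular, the index of $f_m$ is at most $k_m$.*
2. *In every run of a zero-respecting protocol that outputs an $\epsilon$-minimizer, each node $m\ge2$ uploads at least $k_m/4$ times. Node 1 uploads at least $\lfloor k_2/4\rfloor$ times.*

On this instance, SOLO uses $O(k_m\log^3(Mk_1))$ uploads from node $m$. Part 1 shows that the lower bound is not caused by nonsmoothness or by high rank: the hard losses are smooth, and low-rank apart from the ridge term.

The exception for node 1 is necessary in this model. If all other losses are linear, those nodes can upload their slopes, and node 1 can solve the problem locally and upload the answer.

## 6 Conclusions

For convex losses with exact subgradients, a self-triggered protocol can charge each node for its own curvature only. Up to logarithms, the charge is the number of directions $k$ in which the curvature exce $k^2M\lambda$, as made precise by the index. This is optimal among zero-respecting protocols in high dimension, apart from the hardest node. Natural next steps are an efficient server, fewer silent iterations, adaptation to an unknown index, and stochastic gradients.

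## Appendix A: Auxiliary Lemmas

We use two classical facts.

- **(P)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(BL)** Let $\rho$ have density proportional to $e^{-U}$, where $U-\frac c2\|\cdot\|^2$ is convex and $c>0$. Then $\operatorname{Var}_\rho Z\le K^2/c$ for every $K$-Lipschitz function $Z$ (Brascamp and Lieb, 1976).

The first lemma is a standard form of Grünbaum's inequality.

**Lemma 1.** *If $\rho$ has a log-concave density and $Y$ is concave and integrable, then $\Pr_\rho[Y\ge\mathbb E_\rho Y]\ge1/e$.*

*Proof.* The function $(\boldsymbol z,u)\mapsto\rho(\boldsymbol z)\mathbf 1[Y(\boldsymbol z)\ge u]$ is log-concave. By (P), so is $S(u)=\Pr[Y\ge u]$. Since $\Pr[S(Y)\le v]\le v$ for $v\in[0,1]$, Jensen's inequality gives

$$\ln S(\mathbb EY)\ge\mathbb E\ln S(Y)\ge\int_0^1\ln v\,dv=-1.\qquad\square$$

We now drop the node subscript. For a convex Lipschitz function $H$ and $\gamma>0$, let $\mathcal N_0=\mathcal N(\boldsymbol0,\frac\gamma\Lambda\boldsymbol I)$ and define

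$$A(\boldsymbol y)=\gamma\ln\mathbb E_{\boldsymbol z\sim\mathcal N_0}\,e^{(\langle\boldsymbol y,\boldsymbol z\rangle-H(\boldsymbol z))/\gamma},\qquad\rho^{\boldsymbol y}(\boldsymbol z)\propto e^{(\langle\boldsymbol y,\boldsymbol z\rangle-H(\boldsymbol z)-\frac\Lambda2\|\boldsymbol z\|^2)/\gamma}.$$

Write $A^*$ for the convex conjugate of $A$.

**Lemma 2** (Smoothing).

*(a) We have $\tilde H=A^*-\frac\Lambda2\|\cdot\|^2$, and this function is convex and differentiable.*

*(b) The optimal law of $\boldsymbol x+\sqrt{\gamma/\Lambda}\,\boldsymbol\zeta$ in (4) is $\rho^{\boldsymbol y}$ with $\boldsymbol y=\nabla A^*(\boldsymbol x)$. Its mean is $\boldsymbol x$.*

*(c) The value $\tilde H(\boldsymbol x)$ is nondecreasing in $\gamma$.*

*Proof.* The gradient $\nabla A(\boldsymbol y)$ is the mean of $\rho^{\boldsymbol y}$, and $\gamma\nabla^2A(\boldsymbol y)$ is its covariance. By (BL), $0\prec\nabla^2A\preceq\boldsymbol I/\Lambda$. The measure $e^{-H/\gamma}\mathcal N_0$ has full support, so $A$ grows superlinearly. Hence $\nabla A$ is a diffeomorphism of $\mathbb R^d$, and $A^*$ is smooth with $\nabla^2A^*\succeq\Lambda\boldsymbol I$.

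Let $\rho$ be any law with mean $\boldsymbol x$, and put $\boldsymbol y=\nabla A^*(\boldsymbol x)$. Comparing densities gives

$$\begin{aligned}\mathbb E_\rho H+\gamma\,\mathrm{KL}\big(\rho\,\|\,\mathcal N(\boldsymbol x,\tfrac\gamma\Lambda\boldsymbol I)\big)&=\mathbb E_\rho H+\gamma\,\mathrm{KL}(\rho\,\|\,\mathcal N_0)-\tfrac\Lambda2\|\boldsymbol x\|^2\\&=A^*(\boldsymbol x)-\tfrac\Lambda2\|\boldsymbol x\|^2+\gamma\,\mathrm{KL}(\rho\,\|\,\rho^{\boldsymbol y}).\end{aligned}$$

The left side is the objective in (4). The law $\rho^{\boldsymbol y}$ has mean $\nabla A(\boldsymbol y)=\boldsymbol x$, so it is feasible and optimal. This proves (a) and (b).

For (c), fix a centered $\boldsymbol\zeta$. The map $\sigma\mapsto\mathbb EH(\boldsymbol x+\sigma\boldsymbol\zeta)$ is convex and, by Jensen's inequality, minimal at zero. It is therefore nondecreasing for $\sigma\ge0$. Both terms in (4) are thus nondecreasing in $\gamma$. $\square$

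**Lemma 3** (Contraction). *Let $f$ satisfy Assumption 1 and be $(k,k^2\Lambda)$-smooth with subspace $\mathcal S$. Define $\phi$ by (3), with $\tau=1/k$, $t_0\ge1$ and $\boldsymbol s_0/t_0\in\mathcal W$.*

*(a) The function $\phi$ is convex, $\phi\le f$, and its subgradients on $\mathcal W$ have norm at most $G$.*

*(b) The function $\phi$ is $(k,k\Lambda)$-smooth with the same subspace $\mathcal S$.*

*(c) Let $a=n\alpha\le\tau$ and $\boldsymbol s=\boldsymbol s_0+\alpha\sum_{i=1}^n\boldsymbol x_i$. Then*

$$\alpha\sum_{i=1}^n\phi(\boldsymbol x_i)\ge(t_0+a)f\Big(\frac{\boldsymbol s}{t_0+a}\Big)-t_0f\Big(\frac{\boldsymbol s_0}{t_0}\Big).$$

*Proof.* Convexity of $f$ gives both the convexity of $\phi$ and $\phi\le f$. We have $\partial\phi(\boldsymbol x)=\partial f\big((\boldsymbol s_0+\tau\boldsymbol x)/(t_0+\tau)\big)$, and this argument lies in $\mathcal W$ whenever $\boldsymbol x$ does. This proves (a). Substituting into Definition 1 multiplies the smoothness constant by $\tau/(t_0+\tau)\le1/k$, which proves (b).

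For (c), we may assume $n\ge1$. Let $\bar{\boldsymbol x}$ be the mean of the $\boldsymbol x_i$, and set

$$P(u)=(t_0+u)f\Big(\frac{\boldsymbol s_0+u\bar{\boldsymbol x}}{t_0+u}\Big).$$

This is the perspective of $f$ restricted to a line, so it is convex. Therefore

$$P(a)-P(0)\le\frac a\tau\big(P(\tau)-P(0)\big)=a\,\phi(\bar{\boldsymbol x})\le\alpha\sum_i\phi(\boldsymbol x_i).\qquad\square$$

## Appendix B: Proofs

In B.1–B.3 we fix a phase with $F(\boldsymbol w^0)-F^\star\le\Delta$ and $\epsilon<\Delta\le GD$. We use the following notation:

- $\Psi$ is the current optimal value in (5). Initially $\Psi=0$.
- $n_m$ is the number of uploads of node $m$ in line 9 so far in the phase.
- $\gamma_m^0=\Delta/(2b_m)$ is the initial threshold.
- $\theta_m=\ln(60b_mQ)$.

With $y=\ln(3k_mQ)\ge1$ we have $\theta_m=\ln4200+y+\ln y\le9.35\,y$. Hence

$$22\,k_m\theta_m\le b_m.\tag{7}$$

Both $\alpha$ and $1/k_m$ are powers of $1/2$, and $\alpha\le1/k_m$, so windows consist of whole iterations. By Lemma 3(a), every drift is convex and $G$-Lipschitz on $\mathbb R^d$. The ages of a node's windows sum to $t-1$, so every ledger is convex and $7G$-Lipschitz.

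### B.1 Growth of the Potential

**Lemma 4.** *Replace a single ledger $H_m$ by a convex Lipschitz function $H_m+Z$, keeping all thresholds fixed. The new optimal value satisfies*

$$\Psi^+\ge\Psi-\gamma_m\ln\mathbb E_{\rho_m}e^{-Z/\gamma_m}.$$

*Proof.* By Lemma 2(a), the objective in (5) is $A_m^*+R$, where

$$R(\boldsymbol z)=\sum_{j\ne m}\tilde H_j(\boldsymbol z)+\tfrac\Lambda2\|\boldsymbol z-\boldsymbol w^0\|^2-\tfrac\Lambda2\|\boldsymbol z\|^2$$

is convex and differentiable. Let $\boldsymbol y=\nabla A_m^*(\boldsymbol x)$. Optimality of $\boldsymbol x$ and convexity of $R$ give $R(\boldsymbol z)\ge R(\boldsymbol x)-\langle\boldsymbol y,\boldsymbol z-\boldsymbol x\rangle$ on $\mathcal W$.

Let $A^+$ be the function $A$ of the new ledger. By the Fenchel–Young inequality, every $\boldsymbol z\in\mathcal W$ satisfies

$$(A^+)^*(\boldsymbol z)+R(\boldsymbol z)\ge\langle\boldsymbol y,\boldsymbol x\rangle-A^+(\boldsymbol y)+R(\boldsymbol x)=\Psi+A_m(\boldsymbol y)-A^+(\boldsymbol y).$$

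By Lemma 2(b), $A^+(\boldsymbol y)-A_m(\boldsymbol y)=\gamma_m\ln\mathbb E_{\rho_m}e^{-Z/\gamma_m}$. $\square$

**Lemma 5.**

*(a) Lines 9–11 increase $\Psi$ by at least $\gamma_m/4$, where $\gamma_m$ is the threshold before the upload.*

*(b) Line 12 changes $\Psi$ by at least $\alpha\sum_mp_m-M\alpha^2G^2/(2\lambda)$.*

*Proof.* (a) The function $Y=a_m(\ell-q_m)$ is concave. Since $\rho_m$ has mean $\boldsymbol x$ and $\ell(\boldsymbol x)=\phi_m(\boldsymbol x)$, the trigger gives

$$\mathbb E_{\rho_m}Y=a_m(\phi_m(\boldsymbol x)-p_m)>\gamma_m.$$

By Lemma 1, $Y\ge\gamma_m$ with probability at least $1/e$. For $Z=\max\{Y,0\}$ it follows that

$$\mathbb E_{\rho_m}e^{-Z/\gamma_m}\le1-e^{-1}+e^{-2}<e^{-1/4}.$$

Lemma 4 gives the stated gain for line 10. By Lemma 2(c), line 11 cannot decrease $\Psi$.

(b) First change only ledger $m$, by $Z=M\alpha q_m$. This function is convex and $M\alpha G$-Lipschitz. For $u\in[0,1]$, the law proportional to $e^{-uZ/\gamma_m}\rho_m$ satisfies (BL) with $c=\Lambda/\gamma_m$. The second derivative of $u\mapsto\ln\mathbb E_{\rho_m}e^{-uZ/\gamma_m}$ is the variance of $Z/\gamma_m$ under that law, so it is at most $(M\alpha G)^2/(\gamma_m\Lambda)$. By Taylor's theorem and Lemma 4, the new value is at least

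$$\Psi+M\alpha p_m-\frac{M\alpha^2G^2}{2\lambda}.$$

By (4) and (5), $\Psi$ is an infimum of affine functionals of $(H_1,\dots,H_M)$, and hence is concave in that tuple. The tuple produced by line 12 is the average of the $M$ tuples just considered. Averaging the $M$ bounds proves (b). $\square$

### B.2 The Cost of Silence and of Smoothing

The next two lemmas apply after any execution of line 11 or line 12. The symbol $\gamma_m$ denotes the current threshold, which is also the largest so far. We write $\sum_{\rm it}$ for a sum over the executions of line 12 so far in the phase, using the values just before each execution. The proofs omit the node subscript.

**Lemma 6.** $\displaystyle\sum_{\rm it}\alpha p_m\ge t\,f_m(\boldsymbol s/t)-f_m(\boldsymbol w^0)-7k_m\theta_m\gamma_m.$

*Proof.* Lemma 3(c) telescopes over the windows and gives $\sum_{\rm it}\alpha\phi(\boldsymbol x)\ge tf(\boldsymbol s/t)-f(\boldsymbol w^0)$. There are at most $7k$ windows. It therefore suffices to show that the errors $\alpha(\phi(\boldsymbol x)-p)$ sum to at most $\theta\gamma$ in each.

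Consider the iteration at age $j\alpha$, where $0\le j<1/(\alpha k)$. Jensen's inequality gives $p\ge q(\boldsymbol x)$, and $q$ dominates a tangent of $\phi$ at a point of $\mathcal W$. The error is thus at most $2\alpha GD$. For $j\ge1$ it is also at most $\gamma/j$, because the trigger is off.

Let $j_0=\lfloor\gamma^0/(2\alpha GD)\rfloor$. The choice of $\alpha$ ensures $j_0\ge1$, and hence $j_0\ge\gamma^0/(4\alpha GD)$. The terms with $j\le j_0$ contribute at most $2\gamma^0$. The remaining terms, if there are any, contribute at most

$$\gamma\ln\frac1{\alpha kj_0}\le\gamma\ln\frac{4GD}{k\gamma^0}\le\gamma\ln(8bQ).$$

Finally, $2+\ln(8bQ)\le\theta$, because $8e^2<60$. $\square$

**Lemma 7.** *If $n_m\le9b_m\ln(8M)+1$, then every $\boldsymbol u\in\mathcal W$ satisfies*

$$\tilde H_m(\boldsymbol u)\le(t-1)f_m(\boldsymbol u)+15k_m\theta_m\gamma_m.$$

*Proof.* We exhibit a feasible law in (4). Let $\boldsymbol\zeta_\parallel$ and $\boldsymbol\zeta_\perp$ be independent standard Gaussians on $\mathcal S$ and $\mathcal S^\perp$. Take

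$$\boldsymbol\zeta=\eta\boldsymbol\zeta_\parallel+\boldsymbol\zeta_\perp,\qquad\eta=\frac{\epsilon}{7GD\sqrt b}\le1.$$

*The directions in $\mathcal S$.* The relative entropy equals $\frac12\dim\mathcal S\cdot(\eta^2-1-2\ln\eta)\le k\ln(1/\eta)$. Since $H$ is $7G$-Lipschitz, the component $\eta\boldsymbol\zeta_\parallel$ adds at most $7G\eta\sqrt{k\gamma/\Lambda}$ to its expectation. From $\gamma\ge\epsilon/(2b)$ and $\Lambda\ge2\epsilon/D^2$ we get $7G\eta\le\sqrt{\gamma\Lambda}$, so this addition is at most $k\gamma$. The two contributions to (4) total at most

$$k\gamma\big(1+\ln(1/\eta)\big)\le k\theta\gamma.$$

*The remaining directions.* Put $\boldsymbol v=\sqrt{\gamma/\Lambda}\,\boldsymbol\zeta_\perp$. Fix a window with contracted loss $\phi$ and drift $q=\max_{j\le N}\ell_j$, and fix $\boldsymbol g\in\partial\phi(\boldsymbol u)$. The hypothesis gives $N\le9b\ln(8M)+2$, so $\sqrt2N\le60bQ$.

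Let $\boldsymbol e_j$ be the unit vector along the projection of $\nabla\ell_j-\boldsymbol g$ onto $\mathcal S^\perp$, or zero if that projection vanishes. Set $\boldsymbol v_j=\langle\boldsymbol e_j,\boldsymbol v\rangle\boldsymbol e_j$. By construction, $\langle\nabla\ell_j-\boldsymbol g,\boldsymbol v-\boldsymbol v_j\rangle=0$. Using $\ell_j\le\phi$ and Lemma 3(b), we obtain

$$\ell_j(\boldsymbol u+\boldsymbol v)-\langle\boldsymbol g,\boldsymbol v\rangle=\ell_j(\boldsymbol u+\boldsymbol v_j)-\langle\boldsymbol g,\boldsymbol v_j\rangle\le\phi(\boldsymbol u)+\frac{k\gamma}2\langle\boldsymbol e_j,\boldsymbol\zeta_\perp\rangle^2.$$

Each $X_j=\langle\boldsymbol e_j,\boldsymbol\zeta_\perp\rangle$ is a standard Gaussian or zero, so $\mathbb Ee^{X_j^2/4}\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max_jX_j^2\le4\ln(\sqrt2N)\le4\theta$. Since $\mathbb E\boldsymbol v=\boldsymbol0$ and $\phi\le f$,

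$$\mathbb E\,q(\boldsymbol u+\boldsymbol v)\le f(\boldsymbol u)+2k\theta\gamma.$$

Multiply by the age of the window and sum over the windows. The ages total $t-1\le7$, so

$$\mathbb EH(\boldsymbol u+\boldsymbol v)\le(t-1)f(\boldsymbol u)+14k\theta\gamma.$$

Adding the contribution of $\mathcal S$ completes the proof. $\square$

### B.3 Proof of Proposition 1

Consider a moment after line 11 or line 12 at which $n_m\le9b_m\ln(8M)+1$ for all $m$.

*Lower bound on $\Psi$.* By line 11, the thresholds at the triggered uploads of node $m$ sum to $8b_m(\gamma_m-\gamma_m^0)$. By Lemma 5(a), these uploads have raised $\Psi$ by at least $2b_m\gamma_m-\Delta$. Opening a window does not change $\Psi$. There are at most $7/\alpha$ executions of line 12, so the second-order terms in Lemma 5(b) total at most $7M\alpha G^2/(2\lambda)\le M\Delta$. Together with Lemma 6, this gives

$$\Psi\ge MtF(\boldsymbol s/t)-MF(\boldsymbol w^0)+\sum_m(2b_m-7k_m\theta_m)\gamma_m-2M\Delta.$$

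*Upper bound on $\Psi$.* Let $\boldsymbol w^\star$ be the minimizer nearest to $\boldsymbol w^0$. Then $\frac\lambda2\|\boldsymbol w^0-\boldsymbol w^\star\|^2\le\Delta$. This follows from Assumption 2 if $\lambda=\mu$, and from $\epsilon<\Delta$ if $\lambda=2\epsilon/D^2$. Evaluating (5) at $\boldsymbol w^\star$ and applying Lemma 7 gives

$$\Psi\le M(t-1)F^\star+\sum_m15k_m\theta_m\gamma_m+M\Delta.$$

Combining the two bounds with (7) and $F(\boldsymbol w^0)-F^\star\le\Delta$, we obtain

$$t\big(F(\boldsymbol s/t)-F^\star\big)+\frac1M\sum_{m\in[M]}b_m\gamma_m\le4\Delta.\tag{8}$$

*Uploads.* Since $\boldsymbol s/t\in\mathcal W$, all terms on the left of (8) are nonnegative. Hence $\gamma_m\le4M\Delta/b_m=8M\gamma_m^0$ for every $m$. As $\gamma_m=\gamma_m^0(1+1/(8b_m))^{n_m}$, it follows that

$$n_m\le(8b_m+1)\ln(8M)\le9b_m\ln(8M).\tag{9}$$

Suppose that the bound $n_m\le9b_m\ln(8M)$ failed at some time for some node. Just after the first offending upload, the hypothesis at the start of this proof would still hold for all nodes. Then (9) would apply, which is a contradiction.

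The bound therefore holds throughout the phase, and in particular the loop in line 8 terminates. Including the $7k_m$ uploads of line 7, node $m$ uploads at most $10b_m\ln(8M)$ times in the phase.

*Accuracy.* At $t=8$, inequality (8) gives $F(\boldsymbol s/8)-F^\star\le\Delta/2$. This is the hypothesis of the next phase. The first phase satisfies its hypothesis because $F(\boldsymbol w^0)-F^\star\le GD$. After $\lceil\log_2(GD/\epsilon)\rceil$ phases, the gap is at most $\epsilon$. This proves (6).

Each phase has $7/\alpha$ iterations, which gives the iteration bound. Finally, an $(r,L)$-smooth function has index at most $\max\{1,r,\lceil\sqrt{L/\Lambda}\rceil\}$, which gives C1 and C2. $\square$

### B.4 Proof of Proposition 2

We split Nesterov's tridiagonal quadratic between two nodes, as Arjevani and Shamir (2015) do. We place several such chains on disjoint coordinates, as Woodworth and Srebro (2016) do.

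*The instance.* For each $m\ge2$, reserve coordinates $w_{m,1},\dots,w_{m,k_m}$, and let $w_{m,0}$ denote the constant $k_m^{-1/2}$. Chain $m$ consists of the links

$$\frac{k_m^2M\mu}8\,(w_{m,i}-w_{m,i+1})^2,\qquad i=0,\dots,k_m-1.$$

Give the even links to node $m$ and the odd links to node $m-1$. Let $f_m$ be $\frac\mu2\|\boldsymbol w\|^2$ plus the links of node $m$.

Node $m$ has at most $k_m$ links, and they involve disjoint coordinates. Each link has a rank-one Hessian of norm at most $k_m^2M\mu/2$. Since $M\ge2$, part 1 follows.

Let $\mathcal W$ be the ball of radius $\sqrt M$. We may take $D=2\sqrt M$ and $G=2k_1^2M^{3/2}\mu$. Then $\lambda=\mu$ and $GD/\epsilon=2000\,k_1^2M^2$.

*The minimizer.* The function $F$ separates over the chains. On a chain of length $k$, the stationarity conditions are

$$w_{i-1}+w_{i+1}=(2+4/k^2)\,w_i\quad(1\le i\le k),\qquad\text{with }w_{k+1}:=w_k.$$

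Define $\vartheta>0$ by $\cosh\vartheta=1+2/k^2$, so that $\vartheta\le2/k$. The solution is

$$w_i^\star=k^{-1/2}\,\frac{\cosh((k+\frac12-i)\vartheta)}{\cosh((k+\frac12)\vartheta)}.$$

Since $(k+\frac12)\vartheta\le3$ and $\cosh3<11$, every $w_i^\star$ lies between $k^{-1/2}/11$ and $k^{-1/2}$. Coordinates outside the chains are zero at the optimum. In particular, $\boldsymbol w^\star\in\mathcal W$.

Suppose that the output $\boldsymbol w$ vanishes on all coordinates $i>k_m/2$ of some chain $m$. Then $\|\boldsymbol w-\boldsymbol w^\star\|^2\ge1/242$, and so $F(\boldsymbol w)-F^\star\ge\mu/484>\epsilon$. A successful run must therefore make a coordinate $i>k_m/2$ public on every chain.

*Counting uploads.* Let $j$ be the largest public position on chain $m$, with $j=0$ initially. For a node that does not own link $j$, positions $1,\dots,j$ form a closed set on this chain. For the owner of link $j$, positions $1,\dots,j+1$ form a closed set, because consecutive links have different owners. Hence $j$ increases by at most one per upload, and only through an upload by the owner of link $j$.

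Reaching $j>k_m/2$ thus requires at least $k_m/4$ uploads by node $m$ and at least $\lfloor k_m/4\rfloor$ by node $m-1$. This proves part 2. $\square$
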